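# Black-Box Robust Subset Selection with Few Objectives: Optimal Query Exponents and the Power of Pareto Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust subset selection asks for at most $k$ out of $n$ items that maximize the worst of $m$ monotone objective functions. The greedy algorithm and the evolutionary algorithm EPORSS treat this worst-case value as a black box. Their known guarantee is $1-e^{-\beta\gamma}$, where $\gamma$ is the submodularity ratio and $\beta$ is a correlation ratio that can be zero. This paper determines how the number of black-box evaluations must grow with $n$ when no correlation is assumed, for any fixed $m\ge2$ and sufficiently large $k$. For submodular objectives, we give a deterministic algorithm with ratio $1-1/e-\epsilon$ using $O(kn^m)$ evaluations, and prove that $o(n^m)$ evaluations yield no constant ratio. For any fixed $0<\gamma<1$, the ratio $1-e^{-\gamma}-\epsilon$ takes $n^{\Theta(1/\epsilon^2)}$ evaluations, even for two objectives. The unmodified EPORSS attains this exponent up to a factor depending only on $m$ and $\gamma$. We also find the exact large-budget ratio of EPORSS on submodular objectives after about $n^r$ iterations, for every integer $r\ge1$. Finally, when $m$ is unrestricted, we show that $1-e^{-\beta\gamma}$ is optimal for polynomial black-box algorithms.

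## 1 Introduction

Many tasks, such as seeding a social network [Kempe et al., 2003] and sparse regression [Das and Kempe, 2011], amount to choosing $k$ out of $n$ items to maximize a monotone function. The cost of this problem is well understood. With $kn$ function evaluations, the greedy algorithm achieves the ratio $1-1/e$ for submodular functions [Nemhauser et al., 1978], and $1-e^{-\gamma}$ for functions with submodularity ratio $\gamma$ [Das and Kempe, 2011]. No polynomial number of evaluations gives a better constant [Nemhauser and Wolsey, 1978; Harshaw et al., 2019].

When the objective is uncertain, or several criteria matter at once, one arrives at the robust problem of Krause et al. [2008]:
$$\max_{X\subseteq V,\ |X|\le k}F(X),\qquad F(X)=\min_{1\le i\le m}f_i(X).$$
They showed that it is inapproximable for general $m$ unless P=NP. For a constant number of submodular objectives, Chekuri et al. [2010] obtained the ratio $1-1/e-\epsilon$. For large budgets, Orlin et al. [2018] reached this ratio for $m=2$ by greedily adding blocks of items, in time about $n^{1+1/\epsilon}$. Udwani [2018] extended that approach to any fixed $m$, in time about $kn^{m/\epsilon^4}$. Recently, Spaeh and Miyauchi [2025] needed only $O(knm)$ evaluations for large $k$, by examining each $f_i$ separately.

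Bian et al. [2022] allowed non-submodular objectives and studied two algorithms that evaluate nothing but $F$: the greedy algorithm, and the evolutionary Pareto optimization algorithm EPORSS. This is the usual black-box setting of evolutionary computation [Droste et al., 2006]. It is also the only option when a system reveals its bottleneck performance but not its components. They proved ratios of the form $1-e^{-\beta\gamma}$ for both algorithms, where $\beta$ is a correlation ratio adapted from Hou and Clark [2021]. In their experiments, EPORSS used additional time to find better subsets than the greedy algorithm.

Note that $\beta$ can be zero already for two modular objectives, and that these guarantees show no benefit from additional time. It is thus natural to ask how much EPORSS gains by running longer, and whether any algorithm that sees only $F$ can do better. This paper answers both questions for fixed $m\ge 2$ and large $k$. The table gives the exponent $a$ for which $n^a$ evaluations are necessary and sufficient to reach the ratio $1-e^{-\gamma}-\epsilon$, as $\epsilon\to0$ with $m$ and $\gamma$ fixed.

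| Objectives | Best black-box algorithm | EPORSS |
|---|---|---|
| submodular ($\gamma=1$) | exactly $m$ | $(1+o(1))\frac{m-1}{e\epsilon}$ |
| $0<\gamma<1$ | $\Theta(1/\epsilon^2)$ | $\Theta(1/\epsilon^2)$ |

First, we propose the pooled greedy algorithm for submodular objectives. It removes $\epsilon$ from the exponent of the block methods, and reaches the exponent $m$, below which no constant ratio is possible (Theorems 1 and 2).

Next, we analyze EPORSS without changing it. On submodular objectives, its worst-case ratio after about $n^r$ iterations tends to exactly $1-e^{-(r-m+1)/r}$ as $k$ grows, for every integer $r\ge m$ (Theorem 3). Each additional factor of $n$ therefore buys a strictly better guarantee. For general $\gamma$, EPORSS comes within $O(1/\sqrt r)$ of $1-e^{-\gamma}$ (Theorem 4).

Finally, we prove that for $\gamma<1$ every algorithm with $O(n^r)$ evaluations loses $\Omega(1/\sqrt r)$ (Theorem 5). Thus, an arbitrarily small violation of submodularity destroys the fixed exponent, and makes the convergence rate of EPORSS optimal. We also prove that the ratio $1-e^{-\beta\gamma}$ cannot be improved with an exponent independent of $m$ (Theorem 6). None of the lower bounds uses a complexity assumption.

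## 2 Preliminaries

Let $V$ be a set of $n\ge k$ items. All objective functions $f:2^V\to\mathbb R$ are monotone and satisfy $f(\emptyset)=0$. We write $f(S\mid X)=f(X\cup S)-f(X)$, $f(v\mid X)=f(\{v\}\mid X)$, and $t_+=\max\{t,0\}$.

**Definition 1 (Submodularity Ratio [Das and Kempe, 2011]).** A function $f$ has submodularity ratio at least $\gamma$ if $\sum_{v\in S}f(v\mid L)\ge\gamma f(S\mid L)$ for all disjoint $L,S\subseteq V$.

The case $\gamma=1$ is submodularity.

**Definition 2 (Black-Box Robust Subset Selection).** Given $V$, $m$, a budget $k$, and an oracle that returns $F(S)=\min_{1\le i\le m}f_i(S)$ for any $S\subseteq V$, to find a subset $X$ with $|X|\le k$ that maximizes $F(X)$.

The optimal value is denoted by $\mathrm{OPT}$. In the upper bounds, $O$ is an optimal subset of size $k$, ordered arbitrarily, and $O_{<o}$ consists of its items before $o$. An index $i$ is *active* at $S$ if $f_i(S)=F(S)$. The oracle does not reveal active indices.

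**Definition 3 (Correlation Ratio [Bian et al., 2022]).** The objectives have correlation ratio at least $\beta$ if, for every $X$ with $|X|<k$, some item $v\notin X$ satisfies $f_i(v\mid X)\ge\beta f_i(v'\mid X)$ for all $i$ and all $v'\in V$.

**Definition 4 (Query Exponent).** Fix $m$, $\gamma$ and $\epsilon$. The query exponent is the infimum of the numbers $a$ such that, for every sufficiently large $k$, some algorithm achieves the ratio $1-e^{-\gamma}-\epsilon$ with probability at least $1/2$ using $O(n^a)$ evaluations. The guarantee must hold for all $m$ objectives with submodularity ratio at least $\gamma$.

In this definition and in all lower bounds, $n\to\infty$ while the other parameters are fixed. We say that a number of evaluations *cannot exceed the ratio* $\rho$ if every randomized algorithm using that many evaluations has instances on which it outputs $F(X)\le\rho\cdot\mathrm{OPT}$ with probability $1-o(1)$. We use the hidden-set method of Nemhauser and Wolsey [1978] in the following form.

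**Lemma 1.** Fix $k$, $r$ and $\ell>k$. Consider a random instance with a hidden set $O$ such that $\Pr[T\subseteq O]\le(2k/n)^{|T|}$ for every $T\subseteq V$. Suppose that $F(S)$ equals a fixed function $F_0(S)$ whenever $|S\cap O|\le r$ or $|S|\ge\ell$. Then any algorithm with $o(n^{r+1})$ evaluations outputs, with probability $1-o(1)$, a subset containing at most $r$ items of $O$.

*Proof.* Fix the random bits of the algorithm, run it on $F_0$, and count its output as one more query. A query of size below $\ell$ contains more than $r$ items of $O$ with probability at most $(2k\ell/n)^{r+1}$. With probability $1-o(1)$ no such query occurs, and then the run on $F$ is identical. ∎

To make large queries uninformative, we will truncate the objectives, that is, replace each $f_i$ by $\min\{f_i,\theta\}$. This caps every gain over $L$ at $c=(\theta-f_i(L))_+$. It preserves the conditions of Definitions 1 and 3, because $\sum_v\min\{a_v,c\}\ge\min\{\sum_v a_v,c\}$ and $\min\{ta,c\}\ge t\min\{a,c\}$ for $a,a_v\ge0$ and $0\le t\le1$.

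## 3 The Pooled Greedy Algorithm

In this section, the objectives are submodular. Theorems 1 and 2 show that the query exponent is $m$ for every $0<\epsilon<1-1/e$.

**Theorem 1.** For every $m$ and $\epsilon>0$, there are constants $C$ and $k_0$, depending only on $m$ and $\epsilon$, with the following property. For $m$ submodular objectives and $k\ge k_0$, Algorithm 1 uses at most $Ckn^m$ evaluations of $F$ and finds a subset $X$ with $|X|\le k$ and
$$F(X)\ge(1-1/e-\epsilon)\cdot\mathrm{OPT}.$$

**Theorem 2.** For $m$ submodular objectives, $k\ge m$ and any $0<\rho<1$, $o(n^m)$ evaluations cannot exceed the ratio $\rho$.

The difficulty in Theorem 1 is that a nearly optimal gain per item may require a block of order $m/\epsilon$ items, which is too large to enumerate. Instead, we enumerate $m$-tuples, collect promising ones in a pool of constant size, and assemble the block from the pool.

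A tuple is judged by the losses caused by deleting its entries. These losses carry information about the hidden objectives: if $i$ is active at $Z$, then for every $Z'\subseteq Z$,
$$F(Z)-F(Z')\ge f_i(Z)-f_i(Z').\tag{1}$$

Let $\delta\le\min\{\epsilon,1\}/8$ be the reciprocal of an integer. Let $\Lambda$ be the set of vectors $\lambda\in\mathbb R^m$ whose entries are positive multiples of $\delta/m$ and sum to at most $1+\delta$. For a tuple $H=(h_1,\ldots,h_m)\in V^m$, let $H_{-j}$ be the tuple without its $j$-th entry. Repeated items are allowed, and in a union a tuple stands for its set of items. Given the current subset $X$ and a pool $K$, define
$$\mathrm{score}_\lambda(H;K)=\min_{Y\subseteq K}\sum_{j=1}^m\lambda_j\big(F(X\cup Y\cup H)-F(X\cup Y\cup H_{-j})\big).$$
When computing a score, we also evaluate the sets $X\cup Y$.

---

**Algorithm 1** Pooled Greedy Algorithm

**Input:** the items $V$, the oracle $F$, the number $m$, and a budget $k$
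**Parameters:** $\delta$, and the constant $\tau$ of Lemma 3
**Output:** a subset with at most $k$ items
**Process:**

1. Let $X=\emptyset$.
2. **While** $|X|\le k-m\tau$:
   - (a) For each $\lambda\in\Lambda$, start from $K=\emptyset$ and repeat $\tau$ times: select $H\in V^m$ maximizing $\mathrm{score}_\lambda(H;K)$, and add its items to $K$.
   - (b) Among the sets $Z\ne X$ evaluated in (a), select one maximizing $(F(Z)-F(X))/|Z\setminus X|$, and let $X=Z$.
3. **Return** $X$.

---

Consider an iteration with $u=(\mathrm{OPT}-F(X))/k>0$. Call it *slow* if every evaluated set $Z\neq X$ satisfies
$$F(Z)-F(X)<(1-7\delta)\,u\,|Z\setminus X|.$$
Two lemmas rule out slow iterations. Lemma 2 expresses that $m$ suitable items of $O$ pass the deletion test in all contexts at once. Lemma 3 expresses that a long sequence of tuples passing the test contains a good block, whether or not these tuples come from $O$. Both are proved in the appendix.

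**Lemma 2.** Let $k$ be sufficiently large in terms of $m$, $\delta$ and $\tau$. In a slow iteration, there is a $\lambda\in\Lambda$ for which all $\tau$ selected tuples have score at least $(1-2\delta)u$.

**Lemma 3.** There is a constant $\tau=\tau(m,\delta)$ such that an iteration is not slow if, for some $\lambda\in\Lambda$, all $\tau$ selected tuples have score at least $(1-2\delta)u$.

*Proof of Theorem 1.* An iteration adds between $1$ and $m\tau$ items, and uses at most $|\Lambda|\tau2^{m\tau}(m+2)n^m$ evaluations. This gives feasibility and the evaluation bound.

By Lemmas 2 and 3, no iteration is slow. Thus, adding $b$ items multiplies $\mathrm{OPT}-F(X)$ by at most $e^{-(1-7\delta)b/k}$. More than $k-m\tau$ items are added in total. For $k\ge m\tau/\delta$, the final gap is at most $e^{-(1-8\delta)}\mathrm{OPT}\le(1/e+\epsilon)\mathrm{OPT}$. ∎

*Proof of Theorem 2.* Choose $O=\{o_1,\ldots,o_m\}$ uniformly at random, and let
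$$f_i(S)=\min\{1,\ \rho|S|/k+\mathbf 1[o_i\in S]\}.$$
These functions are submodular, and $\mathrm{OPT}=1$. If $|S\cap O|\le m-1$ or $|S|\ge k/\rho$, then $F(S)=\min\{1,\rho|S|/k\}$. Lemma 1 with $r=m-1$ completes the proof. ∎

## 4 The EPORSS Algorithm

We recall EPORSS [Bian et al., 2022]. It maximizes the pair $(F(X),-|X|)$, with the first coordinate replaced by $-\infty$ when $|X|\ge2k$. One subset *weakly dominates* another if it is at least as good in both coordinates, and *dominates* it if it is also better in one.

The population starts as $\{\emptyset\}$. Each iteration draws a uniformly random member and flips the membership of every item independently with probability $1/n$. Unless some member dominates the offspring, the offspring enters the population and replaces all members that it weakly dominates. The best member of size at most $k$ is returned. An iteration costs one evaluation, and the population holds at most one subset of each size $0,\ldots,2k-1$.

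For $m\ge2$, the greedy algorithm on $F$ has no constant ratio [Orlin et al., 2018]. Theorem 3 gives the full tradeoff between time and quality for EPORSS. Let
$$\rho_r=1-e^{-(r-m+1)_+/r}.$$

**Theorem 3.** Consider $m\ge2$ submodular objectives and an integer $r\ge1$.

(a) If $m\le r\le k$, then EPORSS finds a subset with $|X|\le k$ and $F(X)\ge(\rho_r-r/k)\cdot\mathrm{OPT}$ within $2ek^2n^r$ iterations in expectation.

(b) For every $\epsilon>0$ and sufficiently large $k$, there are instances on which EPORSS with $o(n^{r+1})$ iterations outputs $F(X)\le(\rho_r+\epsilon)\cdot\mathrm{OPT}$ with probability $1-o(1)$.

We have $\rho_r>1-1/e-\epsilon$ exactly when $r>(m-1)/\ln(1+e\epsilon)$, for $\epsilon<1-1/e$. This gives the corresponding entry of the table. Note also that $\rho_m>0$, so EPORSS reaches a constant ratio at the smallest exponent permitted by Theorem 2.

**Theorem 4.** Consider $m\ge2$ objectives with submodularity ratio at least $\gamma>0$, and an integer $1\le r<k$. Within $2ek^2n^r$ iterations in expectation, EPORSS finds a subset with $|X|\le k$ and
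$$F(X)\ge\Big(1-e^{-\gamma}-2\sqrt{\frac{m\ln m}{r}}-\frac{2r}{k}\Big)\cdot\mathrm{OPT}.$$

EPORSS knows none of $r$, $m$ and $\gamma$, so these bounds apply to the same run for all $r$.

The upper bounds rely on Lemma 4, which extends the standard analysis of Pareto optimization [Friedrich and Neumann, 2015; Qian et al., 2015; Bian et al., 2022] from items to blocks. Lemmas 5 and 6 supply the blocks. Orlin et al. [2018] proved Lemma 5 for $m=2$, and Udwani [2018] proved a weaker bound for general $m$. Lemma 6 uses exponential weights on the objectives, a tool also used by Udwani [2018] and Spaeh and Miyauchi [2025]. The three lemmas are proved in the appendix.

**Lemma 4.** Let $0<s\le r\le k$, with $r$ an integer. Suppose that every $X$ with $|X|\le k-r$ has a block $B$ with $|B|\le r$ and
$$F(B\mid X)\ge(s/k)\cdot(\mathrm{OPT}-F(X)).\tag{2}$$
Then EPORSS achieves the ratio $1-e^{-s/r}-r/k$ within $2ek^2n^r$ iterations in expectation.

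**Lemma 5.** For submodular objectives and $m\le r\le k$, the hypothesis of Lemma 4 holds with $s=r-m+1$.

**Lemma 6.** In the setting of Theorem 4, suppose that $\delta=\sqrt{(m\ln m)/r}<1/2$. Then the hypothesis of Lemma 4 holds with $s=\gamma(1-r/k)(1-2\delta)r$.

*Proof of Theorem 3.* Part (a) follows from Lemmas 4 and 5.

For part (b), let $c=(r-m+1)_+/r+\epsilon/2$ and $q=1-c/k$. Let $O$ consist of items $o_1,\ldots,o_{m-1}$ and a set $O'$ of $k-m+1$ further items. With $x=|S\setminus O|$ and $y=|S\cap O'|$, define
$$f_i(S)=1-q^x\,\mathbf 1[o_i\notin S]\quad(i<m),\qquad f_m(S)=1-q^x\Big(1-\frac{y}{k-m+1}\Big).$$
All marginal gains are nonnegative and nonincreasing, and $\mathrm{OPT}=1$. Call $S$ *plain* if it avoids $O$. A plain set has value $1-q^{|S|}$.

We claim that $F(S)<1-q^{|S|}$ whenever $h=|S\cap O|$ lies between $1$ and $r$. If $S$ misses some $o_i$, then $F(S)\le1-q^x$, which suffices. Otherwise $h=y+m-1$, so $y/h\le(r-m+1)/r<c$. For large $k$ this gives $1-y/(k-m+1)>q^h$, and the claim follows from $F\le f_m$.

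With probability $1-o(1)$, no item of $O$ is flipped in the first $\sqrt n$ iterations. While the population is plain, no size disappears from it. Moreover, each iteration creates the smallest missing size below $2k$ with probability at least $1/(6k)$ for large $n$. Thus, with probability $1-o(1)$, the population after $\sqrt n$ iterations consists of one plain set of each size below $2k$.

By the claim, a non-plain offspring can now be accepted only if a single mutation flips more than $r$ items of $O$. This has probability at most $(k/n)^{r+1}$ per iteration. Hence the output is plain with probability $1-o(1)$. Its value is then at most $1-q^k\le\rho_r+\epsilon$ for large $k$. ∎

*Proof of Theorem 4.* Let $\delta$ be as in Lemma 6. The statement is trivial if $\delta\ge1/2$. Otherwise, $s/r\ge\gamma-2\delta-r/k$, so $e^{-s/r}\le e^{-\gamma}+2\delta+r/k$. Now apply Lemma 4. ∎

## 5 Analysis of the Submodularity and Correlation Ratios

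For submodular objectives, Algorithm 1 has a smaller exponent than EPORSS when $\epsilon$ is small. We now show that no such improvement exists once $\gamma<1$.

**Theorem 5.** Let $0<\gamma<1$, $m\ge2$ and $r\ge1$ be fixed, with $r$ an integer, and let $k$ be even and sufficiently large. For $m$ objectives with submodularity ratio at least $\gamma$, $o(n^{r+1})$ evaluations cannot exceed the ratio
$$1-e^{-\gamma}-\frac{\gamma(1-\gamma)}{10^4\sqrt r}.$$

Together with Theorem 4, this shows that the query exponent is $\Theta(1/\epsilon^2)$ for fixed $m\ge2$ and $0<\gamma<1$, and that EPORSS attains this order.

The main idea is to give each item a sign, and to let two objectives oscillate in opposite phase as the sum of the selected signs changes. The lower objective always lies on a convex part of its wave, so a random sign raises it on average. The upper objective receives a bonus from the hidden items, which $F$ does not show. The hidden items thus have above-normal average gains on both objectives, although their effect on $F$ is that of ordinary items. This allows a larger hidden optimum at the same submodularity ratio. Lemma 7 provides the waves.

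**Lemma 7.** Let $\alpha>0$ and $\eta=\alpha/(104\sqrt r)$. There are functions $\Psi_1,\Psi_2$ on $\mathbb Z\times\{0,\ldots,r\}$ with $\Psi_i(0,j)=0$ such that:

1. $|\Psi_i(z+1,j)-\Psi_i(z,j)|\le\alpha$, and $0\le\Psi_i(z,j+1)-\Psi_i(z,j)\le\alpha$ for $j<r$;
2. $\frac12\big(\Psi_i(z+1,j+1)+\Psi_i(z-1,j+1)\big)\ge\Psi_i(z,j)+\eta$ for $j<r$;
3. $\min\{\Psi_1(z,j),\Psi_2(z,j)\}$ is nonpositive and does not depend on $j$.

*Proof.* Let $\sigma=1/(2r)$, and choose $\omega\in(0,\pi/2)$ with $\sin^2\omega=\sigma$. Then $\sigma/2\le1-\cos\omega\le\sigma$. Define
$$\Phi(c,j)=4c+c^2+20\sigma j\,(c_+)^2,\qquad \Psi_i(z,j)=\frac{\alpha\sqrt r}{26}\,\Phi\big((-1)^i\sin(\omega z),\,j\big).$$
The function $\Phi$ is $26$-Lipschitz in $c\in[-1,1]$. A unit change of $z$ changes $c$ by at most $\sqrt{2(1-\cos\omega)}\le1/\sqrt r$. A unit increase of $j$ increases $\Phi$ by at most $10/r$. This proves property 1. Property 3 holds because $\min\{\Phi(c,j),\Phi(-c,j)\}=-4|c|+c^2$.

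For property 2, average over the two neighbors $z\pm1$. The new value of $c$ has mean $c\cos\omega$, and its square has mean $c^2+\sigma(1-2c^2)$. By convexity, the square of its positive part has mean at least $(1-\sigma)(c_+)^2$. Since $(j+1)(1-\sigma)-j\ge1/2$, the mean increase of $\Phi$ is at least
$$-4(1-\cos\omega)c+\sigma\big(1-2c^2+10(c_+)^2\big).$$
For $c\le0$, this is at least $\sigma(1+2|c|-2c^2)\ge\sigma$. For $c>0$, it is at least $\sigma(1-4c+8c^2)\ge\sigma/2$. Multiplying $\sigma/2$ by $\alpha\sqrt r/26$ gives $\eta$. ∎

*Proof of Theorem 5.* It suffices to treat $m=2$, since objectives can be duplicated. Apply Lemma 7 with $\alpha=(1-\gamma)/10$.

**Construction.** Give half of the items the sign $+1$ and the others the sign $-1$. The signs are public. The hidden set $O$ contains $k/2$ uniformly random items of each sign.

For a set $S$, let $z$ be the sum of its signs and $x=|S\setminus O|$. Let $y_1$ and $y_2$ be its numbers of positive and negative hidden items, and put $y=y_1+y_2$ and $j=\min\{y,r\}$. Define
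$$E_i(S)=x+j+\Psi_i(z,j),$$
$$W(S)=(1-3\alpha)(y-r)_++(6\alpha+\eta)(\min\{y_1,y_2\}-r)_+,$$
$$f_i(S)=1-e^{-\gamma E_i(S)/A}\big(1-W(S)/A\big),\qquad A=k(1+\eta/2).$$
Take $k>2r$ and $k\ge8/(\gamma\eta)$. We have $f_i(\emptyset)=0$, $E_i(O)=r$, and
$$W(S)\le W(O)=A-r(1+3\alpha+\eta)<A.$$
In particular, $F(O)\ge\theta:=1-2r/k$.

**Submodularity ratio.** Fix $i$ and $L$. For $S$ disjoint from $L$, let $\Delta E$, $\Delta W$ and $\Delta j$ be the changes of $E_i$, $W$ and $j$ from $L$ to $L\cup S$. With $\mu=A/(A-W(L))\ge1$, define the rescaled gain
$$D(S):=\frac{A\,f_i(S\mid L)}{1-f_i(L)}=A\Big(1-e^{-\gamma\Delta E/A}\big(1-\mu\Delta W/A\big)\Big)\le\gamma(\Delta E)_++\mu\Delta W.$$
Suppose that $S$ has $s_0$ items outside $O$, and $s_1$ positive and $s_2$ negative hidden items. Put $s=s_1+s_2$, $d=|s_1-s_2|$ and $p=\min\{s_1,s_2\}$, so that $s=d+2p$. Property 1 gives
$$D(S)\le\gamma(1+\alpha)s_0+R,\qquad R:=\gamma(1+\alpha)\Delta j+\alpha d+\mu\Delta W.\tag{3}$$
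For a single item $v$, we have $|\Delta E|\le2$, and hence
$$D(v)\ge\gamma\Delta E-4/A+\mu\Delta W(1-2/A).\tag{4}$$

An item outside $O$ has $D(v)\ge\gamma(1-\alpha)-4/A\ge\gamma\cdot\gamma(1+\alpha)$. By Eq. (3), it remains to show that the values $D(v)$ of the hidden items in $S$ sum to at least $\gamma R$.

*Case 1: $|L\cap O|\ge r$.* Here $\Delta j=0$ and $\Delta W\le(1+4\alpha)s$, so $R\le\mu(1+5\alpha)s$. A single hidden item has $\Delta E\ge-\alpha$ and $\Delta W\ge1-3\alpha$. By Eq. (4),
$$D(v)\ge\mu(1-4\alpha-6/A)\ge\mu(1-5\alpha)\ge\gamma\mu(1+5\alpha).$$

*Case 2: $|L\cap O|<r$.* Here $\mu=1$ and $\Delta W\le(1-3\alpha)(s-\Delta j)+(6\alpha+\eta)p$. Since $\gamma(1+\alpha)\le1-3\alpha$, we get
$$R\le(1-3\alpha)s+\alpha d+(6\alpha+\eta)p=(1-2\alpha)d+(2+\eta)p.$$
A single hidden item has $\Delta W=0$ and $\Delta E\ge1-\alpha$. By property 2, the values of $\Delta E$ for two hidden items of opposite signs sum to at least $2+2\eta$. By Eq. (4), the hidden items of $S$ therefore contribute at least
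$$\gamma\big((1-\alpha)d+(2+2\eta)p\big)-4s/A\ \ge\ \gamma R+\gamma\eta s/2-4s/A\ \ge\ \gamma R.$$

All single-item gains were found to be positive. Thus, $f_i$ is monotone and has submodularity ratio at least $\gamma$.

**Indistinguishability.** Truncate both objectives at $\theta$, so that $\mathrm{OPT}=\theta$. Since $E_i(S\setminus O)\ge(1-\alpha)(|S|-k)$, all sets above a size independent of $n$ have value $\theta$.

If $|S\cap O|\le r$, then $W(S)=0$ and $x+j=|S|$. By property 3, $F(S)$ does not depend on $O$ in this case, and is at most $1-e^{-\gamma|S|/A}$. By Lemma 1, with probability $1-o(1)$ the output has value at most
$$1-e^{-\gamma/(1+\eta/2)}\le1-e^{-\gamma}-\frac{\gamma\eta}{e(2+\eta)}\le1-e^{-\gamma}-\frac{\gamma(1-\gamma)}{6000\sqrt r}.$$
As $\theta\to1$ when $k\to\infty$, the theorem follows. ∎

Our last result concerns an unrestricted number of objectives. Bian et al. [2022] showed that EPORSS achieves the ratio $1-e^{-\beta\gamma}$ within $2ek^2n$ expected iterations, for every $m$. Theorem 6 shows that no black-box algorithm polynomial in $n$, $k$ and $m$ achieves a better constant. In its construction, any $r$ hidden items look ordinary to at least one objective. The proof is in the appendix.

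**Theorem 6.** For every $0<\beta<1$, $0<\gamma\le1$, $\epsilon>0$ and integer $r\ge1$, there is an $m$ such that the following holds for infinitely many $k$. For $m$ objectives with submodularity ratio at least $\gamma$ and correlation ratio at least $\beta$, $o(n^{r+1})$ evaluations cannot exceed the ratio $1-e^{-\beta\gamma}+\epsilon$.

## 6 Conclusion

We have determined the cost of robust subset selection from worst-case values, for a fixed number $m\ge2$ of objectives and large budgets. The query exponent is $m$ for submodular objectives, and $\Theta(1/\epsilon^2)$ for any fixed submodularity ratio below one. EPORSS provably turns additional time into better subsets, and in the non-submodular case it does so at the optimal rate.

The constants $C$ and $k_0$ of Theorem 1 are very large, so Algorithm 1 settles the exponent but is not a practical method. It would be interesting to make them polynomial in $m$ and $1/\epsilon$. The optimal dependence on $k$, and the dependence of the exponent on $m$ when $\gamma<1$, also remain open.

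## Appendix

### Omitted Proofs

In the proofs of Lemmas 2 and 3, we subtract $F(X)$ from all values and divide by $u$. Then $F(X)=0$, $f_i(X)\ge0$ and $\mathrm{OPT}=k$. In a slow iteration,
$$F(Z)\le|Z\setminus X|\quad\text{for every evaluated set }Z.\tag{5}$$

*Proof of Lemma 2.* Let $\ell=m\tau$, and let $K^*$ be the union of all pools of this iteration, so that $|K^*|\le|\Lambda|\ell$. Asymptotic notation refers to $k\to\infty$, with constants depending only on $m$, $\delta$ and $\tau$. Define
$$V_i=\{v: f_i(X\cup\{v\})\le\ell\},\qquad I=\{i:O\subseteq V_i\}.$$
We construct one tuple $H\in O^m$ that has a high score at every selection step.

For $j\notin I$, choose $h_j\in O\setminus V_j$ and set $\mu_j=0$. If $I$ were empty, this would give $F(X\cup H)>\ell$, contradicting Eq. (5). Hence $I\neq\emptyset$.

For $i\in I$, let $X_i=X\cup(K^*\cap V_i)$ and $p_i(o)=f_i(o\mid X_i\cup O_{<o})$. We have $f_i(X)\le\ell$, and every item of $V_i$ has gain at most $\ell$ over $X$. By submodularity, $f_i(X_i)=O(1)$, and therefore
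$$0\le p_i(o)\le\ell,\qquad\sum_{o\in O}p_i(o)\ge k-O(1).$$

The *type* of $o$ is the vector $(p_i(o))_{i\in I}$, with its entries rounded down to multiples of $\delta$. There are $O(1)$ types. Discard the items whose type has fewer than $\sqrt k$ members. This removes $O(\sqrt k)$ items, so the mean type of the remaining items is at least $1-\delta-o(1)$ in every coordinate.

Move this mean in the all-ones direction to the boundary of the convex hull of the remaining types in $\mathbb R^I$. By Carathéodory's theorem, the resulting point is a convex combination of $|I|$ remaining types, with repetition allowed. Index these types by $j\in I$, and let $\mu_j$ be their weights. Draw each $h_j$, $j\in I$, independently and uniformly from the items of its type. For every outcome and every $i\in I$,
$$\sum_j\mu_jp_i(h_j)\ge1-\delta-o(1).$$

Next, we bound the overlap within $H$. Fix $i,j\in I$ and condition on $H_{-j}$. The losses
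$$p_i(o)-f_i(o\mid X_i\cup O_{<o}\cup H_{-j})$$
are nonnegative, and their sum over $o\in O$ telescopes to
$$f_i(O\mid X_i)-f_i(O\mid X_i\cup H_{-j})\le f_i(H_{-j}\mid X_i)\le m\ell.$$
The expected loss of $h_j$ is thus at most $m\ell/\sqrt k$. Summing over $i$ and $j$, we can fix an outcome in which all these losses are $o(1)$. By submodularity, for large $k$,
$$\sum_j\mu_jf_i(h_j\mid X_i\cup H_{-j})\ge1-2\delta\quad\text{for all }i\in I.\tag{6}$$

Let $\lambda_j=(\delta/m)(\lfloor m\mu_j/\delta\rfloor+1)$. Then $\lambda\in\Lambda$ and $\lambda_j\ge\mu_j$. Consider any selection step for this $\lambda$, and any subset $Y$ of the current pool. Let $i$ be active at $X\cup Y\cup H$. By Eq. (5), $f_i(X\cup Y\cup H)\le\ell$, so $Y\cup H\subseteq V_i$. It follows that $i\in I$ and $X\cup Y\subseteq X_i$. By Eq. (1) and submodularity,
$$F(X\cup Y\cup H)-F(X\cup Y\cup H_{-j})\ge f_i(h_j\mid X_i\cup H_{-j}).$$
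By Eq. (6), $H$ has score at least $1-2\delta$. The selected tuple has a score at least as large. ∎

*Proof of Lemma 3.* Let $H^1,\ldots,H^\tau$ be the selected tuples, and set
$$M=2m/\delta,\qquad\eta=\delta^2/(7m^3),\qquad N(p)=(m/\delta)(M/\eta)(p+1).$$
For a set $P$ of indices, let $X_P$ be the union of $X$ and the tuples $H^t$ with $t\in P$. The *code of $t$ over $P$* is the $m\times m$ matrix whose $(i,j)$ entry is $\min\{M,f_i(h^t_j\mid X_P)\}$, rounded down to a multiple of $\eta$. There are at most $\Gamma=(M/\eta+1)^{m^2}$ codes. By submodularity, enlarging $P$ can only lower the entries.

**Step 1: A subsequence with stable gains.** We claim that for a suitable $\tau$, there are index sets $P,Q$ and a matrix $(a_{ij})$ such that:

- all indices of $P$ precede those of $Q$, and $|Q|\ge2N(|P|)$;
- every $t\in Q$ has code $(a_{ij})$ both over $P$ and over $P\cup\{t'\in Q:t'<t\}$.

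Define $\tau_0(p)=1$ and $\tau_d(p)=q\,(\tau_{d-1}(p+q)+1)$, where $q=2\Gamma N(p)$. We show by induction on $d$ that the claim holds whenever some set $P$ with $|P|\le p$ is followed by $\tau_d(p)$ indices whose codes over $P$ have entry sums below $d\eta$. For $d=0$, no such indices exist.

For $d\ge1$, scan these indices in increasing order. Accept an index if its code over $P$ equals its code over the union of $P$ and the previously accepted indices. If at least $q$ indices are accepted, then $2N(p)$ of them share a code. They form the required set $Q$, by the monotonicity of codes.

Otherwise, the rejected indices form at most $q$ consecutive runs, and one run has length at least $\tau_{d-1}(p+q)$. Add to $P$ the indices accepted before this run. Every code in the run loses at least $\eta$ from its entry sum, so the induction hypothesis applies.

The claim follows by taking $\tau=\tau_d(0)$ with $d=m^2M/\eta+1$.

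**Step 2: Separating dissimilar objectives.** We break near-ties by a random perturbation, in the spirit of Kalai and Vempala [2005]. Let $N=N(|P|)$ and $n_j=N\lambda_j+\xi_j$, where the $\xi_j$ are independent and uniform in $\{1,\ldots,\delta N/m\}$. Put
$$L_i=f_i(X_P)+\sum_ja_{ij}n_j.$$
Suppose that rows $i$ and $i'$ differ by more than $\delta$ in some column $j$. Given the other variables, at most $6\eta N/\delta+1\le7\eta N/\delta$ values of $\xi_j$ make $|L_i-L_{i'}|\le3\eta N$. This event thus has probability at most $7\eta m/\delta^2=1/m^2$. By a union bound over pairs, we can fix the $\xi_j$ so that
$$|L_i-L_{i'}|\le3\eta N\ \Longrightarrow\ |a_{ij}-a_{i'j}|\le\delta\ \text{ for all }j.\tag{7}$$

**Step 3: The block.** Form $Y$ from all items of the tuples in $P$, the first entries of the first $n_1$ tuples in $Q$, the second entries of the next $n_2$ tuples in $Q$, and so on. Since $\sum_jn_j\le(1+2\delta)N<2N$, a later tuple $G=(g_1,\ldots,g_m)$ of $Q$ remains unused. Also,
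$$|Y|+m\le m(|P|+1)+(1+2\delta)N\le(1+3\delta)N\le2N.$$
Adding the entries taken from $Q$ in order, Step 1 gives $f_i(X\cup Y)\ge L_i$ for every $i$.

Suppose that the iteration is slow. Let $Z_0=X\cup Y$ and $Z_j=X\cup Y\cup G_{-j}$ for $1\le j\le m$. These sets were evaluated when $G$ was scored. Let $i_j$ be active at $Z_j$.

For $i\in\{i_0,\ldots,i_m\}$, Eq. (5) gives $L_i\le2N$. As $n_j>\delta N/m$, every entry of row $i$ is below $M$. Hence the corresponding gains over $X_P$ are below $a_{ij}+\eta\le M$. By submodularity and $mM\le\eta N$,
$$L_i\le f_i(Z_j)\le L_i+2\eta N+mM\le L_i+3\eta N\qquad(0\le j\le m).$$
Since each $i_j$ attains the minimum at $Z_j$, the numbers $L_{i_0},\ldots,L_{i_m}$ are within $3\eta N$ of each other. By Eq. (7), their rows agree to within $\delta$. The score of $G$ now yields
$$\begin{aligned}1-2\delta&\le\sum_j\lambda_j\big(F(X\cup Y\cup G)-F(Z_j)\big)\le\sum_j\lambda_jf_{i_j}(g_j\mid Z_j)\\&\le\sum_j\lambda_j(a_{i_jj}+\eta)\le\sum_j\lambda_ja_{i_0j}+2\delta,\end{aligned}$$
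where the last step uses $(1+\delta)(\delta+\eta)\le2\delta$. Therefore,
$$F(Z_0)\ge L_{i_0}\ge(1-4\delta)N\ge(1-7\delta)|Y|.$$
In particular $F(Z_0)>0$, so $Z_0\ne X$. This contradicts slowness. ∎

*Proof of Lemma 4.* Let $J$ be the largest $j\le\lfloor k/r\rfloor$ such that the population contains a subset with $|X|\le jr$ and $F(X)\ge(1-(1-s/k)^j)\mathrm{OPT}$. Initially $J\ge0$. A member is removed only by a subset that weakly dominates it, so $J$ never decreases.

Suppose that $J<\lfloor k/r\rfloor$. Take a witness $X$ and its block $B$. By Eq. (2), $X\cup B$ meets the conditions for $J+1$, and in particular differs from $X$. An iteration generates this set with probability at least
$$\frac1{2k}\,n^{-r}(1-1/n)^{n-1}\ge\frac1{2ekn^r}.$$
It is then accepted, since a member dominating it would contradict the maximality of $J$. Thus, $J$ reaches $\lfloor k/r\rfloor$ within $2ek^2n^r$ iterations in expectation. Finally,
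$$(1-s/k)^{\lfloor k/r\rfloor}\le e^{-s/r+s/k}\le e^{-s/r}+r/k.\qquad∎$$

*Proof of Lemma 5.* Let $p_i(o)=f_i(o\mid X\cup O_{<o})$. Minimize $\sum_oy_o$ over $y\in[0,1]^O$, subject to
$$\sum_op_i(o)y_o\ge(s/k)f_i(O\mid X)\qquad(1\le i\le m).$$
The constant vector $s/k$ is feasible, so the minimum is at most $s$. An optimal vertex has at most $m$ fractional coordinates. If it has any, then at most $s-1$ coordinates equal $1$. In either case, its support $B$ has size at most $s-1+m=r$.

By submodularity, $f_i(B\mid X)\ge\sum_{o\in B}p_i(o)\ge(s/k)f_i(O\mid X)$. Hence, for every $i$,
$$f_i(X\cup B)\ge(1-s/k)f_i(X)+(s/k)f_i(O)\ge(1-s/k)F(X)+(s/k)\mathrm{OPT},$$
which gives Eq. (2). ∎

*Proof of Lemma 6.* Assume that $\Delta=\mathrm{OPT}-F(X)>0$. Let $u=\gamma(1-r/k)\Delta/k$ and $\nu=\delta/m$. Starting from $Z=X$, we add items in $r$ steps. Call $i$ *unfinished* if $f_i(Z)<F(X)+s\Delta/k$, and define
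$$\Pi(Z)=\sum_{i\text{ unfinished}}e^{-\nu(f_i(Z)-F(X))/u}.$$
Initially, $\Pi(X)\le m$.

Draw an item $v$ as follows. With probability $1-\delta$, it is uniform in $O$. Otherwise, it is an item of maximum gain for a uniformly random objective.

Fix an unfinished $i$, and let $g(v)=f_i(v\mid Z)/u$ and $M=\max_vg(v)$. By the submodularity ratio and $s\le r$, the average of $g$ over $O$ is at least $1$. By concavity, $1-e^{-\nu g}\ge(g/M)(1-e^{-\nu M})$. Using also $1-e^{-t}\ge t/(1+t)$, we get
$$\mathbb E\big[1-e^{-\nu g(v)}\big]\ge(1-e^{-\nu M})\Big(\frac{1-\delta}M+\nu\Big)\ge\frac{\nu M}{1+\nu M}\cdot\frac{(1-\delta)(1+\nu M)}M=(1-\delta)\nu.$$
Finished objectives stay finished. Thus, some item multiplies $\Pi$ by at most $e^{-(1-\delta)\nu}$, and we add it to $Z$.

After $r$ steps, $\Pi(Z)\le me^{-(1-\delta)\nu r}$. An unfinished $i$ would then satisfy
$$f_i(Z)-F(X)\ge u\Big((1-\delta)r-\frac{m\ln m}\delta\Big)=u(1-2\delta)r=s\Delta/k,$$
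a contradiction. Hence $B=Z\setminus X$ satisfies Eq. (2). ∎

*Proof of Theorem 6.* Choose $b\in(\beta,1)$ and an integer $g>2r$ such that
$$(1-e^{-b\gamma})/\theta\le1-e^{-\beta\gamma}+\epsilon,\qquad\text{where }\theta=1-2r/g.$$
Let $k$ be a large multiple of $g$. Choose $O$ uniformly among the subsets of size $k$, and split it into $g$ equal groups. There is one objective for each collection $I$ of $r$ groups, so $m=\binom gr$. The additive weight $w_I$ gives $b$ to each item in the groups of $I$, and $1$ to every other item of $O$.

Define $\psi(t)=1-e^{-\gamma t/k}$ on $[0,r]$. On $[r,r+\sqrt k]$, let its derivative change linearly from $\psi'(r)$ to $\psi'(r)/\gamma$, and keep the derivative constant afterwards. Then
$$(\gamma/k)e^{-\gamma r/k}\le\psi'\le1/k,\qquad\psi'(t)\ge\gamma\psi'(t')\ \text{ for }t\le t'.\tag{8}$$
With $q=e^{-b\gamma/k}$, let
$$f_I(S)=1-q^{|S\setminus O|}\big(1-\psi(w_I(S\cap O))\big).$$
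These functions are monotone, since $\psi\le1$ on $[0,k]$.

**Submodularity ratio.** The product form gives $f_I(S\mid L)\le f_I(S\setminus O\mid L)+f_I(S\cap O\mid L)$. The first term is at most the sum of the single-item gains of $S\setminus O$. For the second term, Eq. (8) shows that the average slope of $\psi$ on $[t,t+w]$ is at least $\gamma$ times its average slope on $[t,t+w']$ whenever $0<w\le w'$. Hence the single-item gains of $S\cap O$ sum to at least $\gamma f_I(S\cap O\mid L)$. The submodularity ratio is thus at least $\gamma$.

**Correlation ratio.** Let $|X|<k$, and take any $o\in O\setminus X$. Fix $I$, and put $t=w_I(X\cap O)$ and $x=|X\setminus O|$. The gain of $o$ is at least $q^xb\min_{[t,t+1]}\psi'$. The gain of any item of $O$ is at most $q^x\max_{[t,t+1]}\psi'$, and the gain of any other item is at most $q^xb\gamma/k$. On an interval of length one, $\psi'$ varies by a factor $1+O(1/(\gamma\sqrt k))$. Together with Eq. (8) and $b>\beta$, this shows that $o$ satisfies Definition 3 for large $k$.

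**Indistinguishability.** For large $k$, we have $F(O)\ge\psi(k(1-r/g))\ge\theta$. Truncate all objectives at $\theta$. Then $\mathrm{OPT}=\theta$, and all sets above a size independent of $n$ have value $\theta$.

If $|S\cap O|\le r$, some collection $I$ contains all groups met by $S$, so $\min_Iw_I(S\cap O)=b|S\cap O|$. Hence $F(S)=\min\{\theta,1-q^{|S|}\}$, which does not depend on $O$. By Lemma 1, the output has value at most $1-e^{-b\gamma}$ with probability $1-o(1)$, and the theorem follows. ∎
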